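# Learning Linear Dynamical Systems with Generic Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Prefiltered least squares learns a partially observed linear system by first cancelling the hidden state with a filter of past outputs. The Cayley–Hamilton theorem supplies such a filter for any system of order $n$, but its norm can be exponential in $n$, and it gains nothing from having $m>1$ outputs. We ask how much additional sensors help when the dynamics are arbitrary.

We show that every transition matrix of norm at most $R\ge1$, observed through $m$ Gaussian sensors, admits an exact matrix-valued filter of length $L\approx n/m$ and norm $\mathrm{poly}(n)(cR)^L$. The bound involves no eigenvalue gap, Jordan basis or observability constant. Consequently, up to polynomial factors, $(cR)^{(2+o(1))n/m}$ samples suffice to learn the leading Markov parameters of any marginally stable system, and the exponent of $R$ is optimal. For fixed $R>1$, order $n/\log n$ Gaussian sensors are necessary and sufficient for polynomial sample complexity. For contractions and fixed $m$, we determine the filter's norm to leading exponential order: it is the $m$-th root of the norm of the characteristic polynomial.

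## 1 Introduction

The output of a marginally stable system carries the effect of disturbances from the distant past. To estimate the response to recent inputs, one must first remove this effect. Simchowitz, Boczar and Recht [SBR19] do so with *prefiltered least squares* (PF-LS), and show that its error is governed by the best linear filter of past outputs.

Their filters have $m\times m$ matrix coefficients, but their general constructions use multiples of the identity. These can cost $2^d$, where the phase rank $d$ may be as large as the state dimension $n$. They identify two situations in which matrix coefficients help. The outputs may *disentangle* the modes, so that different outputs see different invariant subspaces. Alternatively, the system may be *strongly observable*.

Neither property need hold when sensors are placed at random. Each sensor then sees every mode. Moreover, the observability matrix over a fixed horizon can be arbitrarily close to singular, as when a continuous-time system is sampled quickly. This raises the following question.

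> Can $m$ sensors, chosen without knowledge of the dynamics, share the work of cancelling $n$ arbitrary modes?

We make two contributions. First, we prove that they can: generic sensors divide the Cayley–Hamilton exponent by $m$, for every transition matrix. Second, we show that $n/m$ is also the exponent in the worst-case sample complexity of learning. To our knowledge, this is the first guarantee for arbitrary dynamics whose exponent improves with the number of outputs.

### 1.1 Problem Statement

We observe inputs $u_t\in\mathbb R^p$ and outputs $y_t\in\mathbb R^m$, for $t\le N$, of the system
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+Du_t+D_zz_t,\qquad x_1=0\in\mathbb R^n .$$
Throughout, $2\le m\le n$. For a horizon $T$, the target is
$$G_\star=[D\mid CB\mid\cdots\mid CA^{T-2}B].$$

As in [SBR19], the inputs are adapted to a filtration $(\mathcal F_t)$ with $u_t\mid\mathcal F_{t-1}\sim\mathcal N(0,I_p)$, and $w_t,z_t$ are $\mathcal F_{t-T}$-measurable. We assume only that $\mathbb E\|w_t\|^2\le d_w$ and $\mathbb E\|z_t\|^2\le d_z$. This allows both stochastic and delayed adversarial noise. When $C$ is random, it is drawn first and these assumptions hold conditionally on it.

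### 1.2 Prefiltering with Matrix Coefficients

Let $\bar u_t$ stack $u_t,\dots,u_{t-T+1}$, and let $k_t$ stack the $L$ outputs $y_{t-T},\dots,y_{t-T-L+1}$. With sums over $T+L\le t\le N$, PF-LS computes
$$\hat\phi=\arg\min_\phi\sum_t\|y_t-\phi k_t\|^2+\|\phi\|_F^2,\qquad \hat G=\arg\min_G\sum_t\|y_t-\hat\phi k_t-G\bar u_t\|^2 .$$
This is the estimator of [SBR19], with consecutive rather than subsampled features. It uses no knowledge of $A$ or $C$.

**Theorem 1.1 (Informal).** *Fix $T$ and the failure probability, and let $C$ be standard Gaussian. For every $A$ with spectral radius $\rho(A)\le1$ and norm at most $R\ge1$, PF-LS attains error $\epsilon$ from*
$$(cR)^{(2+o(1))n/m}\,\epsilon^{-2}$$
*samples, up to polynomial and logarithmic factors. No estimator can replace the constant $2$ in the exponent by a smaller one.*

### 1.3 Organization

Section 2 states the filter bound, the learning rates and the lower bound. Section 3 explains the construction and states the $m$-th root law. Section 4 converts a filter bound into a learning rate, and Section 5 discusses earlier work. The remaining proofs are in the Appendix.

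## 2 Rates for Learning with Generic Sensors

We write $\|\cdot\|$ for Euclidean and operator norms, and $c$ for universal constants.

**Definition 2.1 (Sensor Model).** A matrix $C\in\mathbb R^{m\times n}$ is *$\kappa$-generic* if $C=\bar C+\sigma\Gamma$, where $\bar C$ is deterministic, $\Gamma$ has independent $\mathcal N(0,1)$ entries, and $1+\|\bar C\|/\sigma\le\kappa$.

A standard Gaussian matrix has $\kappa=1$. The matrix $A$ is always fixed before $\Gamma$ is drawn, and $R\ge1$ denotes a bound on $\|A\|$.

**Definition 2.2 (Annihilator).** A real filter $\phi=[\Psi_1\mid\cdots\mid\Psi_L]$ is a *$(T,L)$-annihilator* of $(A,C)$ if
$$CA^{T+L-1}=\sum_{\ell=1}^L\Psi_\ell\, CA^{L-\ell}. \tag{2.1}$$
It has *size $\Lambda\ge1$* if $\|\Psi_\ell\|\le\Lambda(4R)^{T+\ell-1}$ for all $\ell$.

An annihilator predicts every noiseless, unforced trajectory exactly, $T$ steps ahead. To state the resulting rate, set
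$$M=1+\|C\|\big(\sqrt p\,\|B\|+\sqrt{d_w}\|B_w\|\big)+\sqrt p\,\|D\|+\sqrt{d_z}\|D_z\|$$
and $\delta_N=(2Np)^{-\log^2(2Tp)\log^2(2Np)}$. We assume
$$N\ge\max\{10(T+L),\ cTp\log^2(2Tp)\log^2(2Np)\}. \tag{2.2}$$

**Proposition 2.1.** *Suppose that $\rho(A)\le1$ and that $(A,C)$ has a $(T,L)$-annihilator of size $\Lambda$. For $\delta\in(0,1)$, put $\Upsilon=M\Lambda(4R)^{T+L-1}/\sqrt\delta$. Under (2.2), with probability at least $1-3\delta-\delta_N$,*
$$\|\hat G-G_\star\|\le c\,\Upsilon\sqrt{\frac{T\,(Tp+Lmn\log(N\Upsilon))}{N}} .$$

Our main result supplies the annihilator. It assumes nothing about $A$ beyond the norm bound.

**Theorem 2.2 (Filters for Generic Sensors).** *Let $A\in\mathbb R^{n\times n}$ satisfy $\|A\|\le R$, and let $C$ be $\kappa$-generic. Fix $T\ge1$ and $\delta\in(0,1)$. In each of the following cases, $(A,C)$ has a $(T,L)$-annihilator of size $\Lambda$ with probability at least $1-\delta$.*

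*(a) For any integer $1\le k\le m/2$,*
$$L=\Big\lceil\frac n{m-2k+1}\Big\rceil,\qquad \Lambda=\frac{Tn^7\kappa}{\delta^2}\big(c\kappa\,\delta^{-1/k}\big)^L .$$

*(b) Alternatively,*
$$L=\Big\lceil\frac nm\Big\rceil,\qquad \Lambda=T\,2^L\exp\big(c\kappa m^4\sqrt n/\delta^2\big).$$

With $k=1$, part (a) gives up one sensor. Larger $k$ trades sensors for confidence. Part (b) gives up none and is intended for small $m$.

**Corollary 2.3 (Sample Complexity).** *Let $C$ be standard Gaussian, $\rho(A)\le1$ and $\|A\|\le R$. Suppose that $B,D,B_w,D_z$ have norm at most one and that $d_w,d_z\le n$. With a suitable $L=L(n,m)$, PF-LS has error at most $\epsilon$ with probability $1-\delta$ in each of the following cases.*

*(a) The parameters $T,\delta$ are fixed and*
$$N\ge\mathrm{poly}\big(n,p,R,\log\tfrac1\epsilon\big)\,\epsilon^{-2}(c_\delta R)^{(2+o(1))n/m},$$
*where $o(1)\to0$ as $n\to\infty$, uniformly in $m$.*

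*(b) The bound $R$ is fixed, $n$ is large, $m=\Omega(n/\log n)$, $T=O(\log n)$, and $N\ge\mathrm{poly}(n,p,1/\epsilon,1/\delta)$.*

### 2.1 Learning with too few sensors

Let $S$ be the shift, with $Se_i=e_{i+1}$ and $Se_n=0$. Consider $A=RS$, $p=1$, $B_w=I_n$ and $D_z=I_m$, with independent standard Gaussian noise. Call $C$ *$(N,\epsilon)$-hard* if every estimator $\hat D$ from $N$ samples, even one that knows $A$ and $C$, satisfies
$$\mathbb P[\|\hat D-D\|\ge\epsilon]\ge2/5\quad\text{for some }B,D\text{ with }\|B\|,\|D\|\le1 .$$

**Theorem 2.4 (Lower Bound).**

*(a) Fix $\theta\in(0,1/2)$ and let $j_0=\lfloor(1-\theta)\lfloor n/m\rfloor\rfloor$. With probability at least $1-2\theta$, a standard Gaussian $C$ is $(N,\epsilon)$-hard for*
$$N\le R^{2j_0},\qquad \epsilon=\frac{\theta\,(en)^{-1/\theta^2}}{16R\sqrt n}.$$

*(b) The matrix $C$ that reads the last $m$ coordinates is $(N,\epsilon)$-hard for $N\le R^{2(n-m)}$ and $\epsilon=1/(16R\sqrt n)$.*

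Part (a) matches the exponent of $R$ in Corollary 2.3(a). For fixed $R>1$, it also rules out polynomial sample complexity when $m=o(n/\log n)$.

Part (b) shows that genericity matters. Half the coordinates can be observed while learning remains exponentially hard. By Theorem 2.2(a), an inverse-polynomial perturbation of those same sensors makes the sample complexity polynomial for fixed $T$.

We do not claim that the factor $(c\kappa)^L$ is necessary for learning. In particular, Theorem 2.4 gives no exponential lower bound when $R=1$.

## 3 A Block Cayley–Hamilton Theorem with Small Coefficients

In this section, $\|A\|\le1$ and $n=qL$. For $X\in\mathbb C^{q\times n}$ with rows $X_1,\dots,X_q$, let
$$\mathcal D(X)=\det\begin{bmatrix}X\\ XA\\ \vdots\\ XA^{L-1}\end{bmatrix}.$$
This polynomial is homogeneous of degree $L$ in each row, and $\mathcal D(GX)=(\det G)^L\mathcal D(X)$.

If $\mathcal D(X)\ne0$, there is a unique matrix polynomial $\Phi(s)=\sum_{j=0}^L\Phi_js^j$ with
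$$\Phi_0=I,\qquad\sum_{j=0}^L\Phi_jXA^{L-j}=0 .$$
Its block companion matrix is similar to $A$, so
$$\det\Phi(s)=\chi(s):=\det(I-sA). \tag{3.1}$$
For complex $|s|,|t|<1$, we may therefore define
$$\Theta(s,t)=\Phi(t)^{-1}\Phi(s),\qquad W_{s,t}=(I-sA)(I-tA)^{-1}.$$

The determinant $\mathcal D(X)$ can be arbitrarily small. Our argument uses only ratios of its values.

**Lemma 3.1 (Filters as Ratios).** *If $\mathcal D(X)\ne0$ and $E\in\mathbb C^{q\times q}$ has rank one and trace one, then*
$$\operatorname{tr}\big(E\,\Theta(s,t)\big)=\frac{\mathcal D\big(X+EX(W_{s,t}-I)\big)}{\mathcal D(X)} .$$
*In particular, $\Theta_{11}(s,t)=\mathcal D(X_1W_{s,t},X_2,\dots,X_q)/\mathcal D(X)$.*

Write $\log^+=\max\{\log,0\}$.

**Lemma 3.2 (Gaussian Ratios).** *Let $P\not\equiv0$ be a homogeneous polynomial of degree $L$ on $\mathbb C^n$. Let $x=x_0+g$ be a row vector, where the real and imaginary parts of $g$ are independent $\mathcal N(0,I_n)$. For every matrix $W$ and every $\tau>0$,*
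$$\mathbb E\log^+\frac{|P(xW)|}{\tau^L|P(x)|}\le\frac{L\|W\|(1+3\|x_0\|)}{\tau}.$$

**Proof Sketch of Theorem 2.2(a).** We combine two real sensors into one complex sensor $X_1$ and condition on the others. Lemmas 3.1 and 3.2 bound $\Theta_{11}$ by $(c\kappa)^L$. The exponent is $L$ because only one row has changed. The other entries of the first row of $\Theta$ equal $\Theta_{11}$ times logarithmic derivatives of $\mathcal D$, which are polynomially bounded. Taylor coefficients of $\Theta$ then give one row of an annihilator. Finally, a random rotation of the outputs transfers the bound to all rows. The full proof is in Appendix E.

### 3.1 Statement of the $m$-th Root Law

For few sensors, the norm of the filter can be determined system by system. Write $\|\phi\|_{\mathrm{bop}}=\sum_\ell\|\Psi_\ell\|$, as in [SBR19], and let $\|\chi\|_\infty=\max_{|s|=1}|\chi(s)|\le2^n$.

**Theorem 3.3.** *Let $\|A\|\le1$ and $n=mL$.*

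*(a) For every $C$ such that $(A,C)$ is observable, every $(1,L)$-annihilator satisfies*
$$1+\|\phi\|_{\mathrm{bop}}\ge\|\chi\|_\infty^{1/m}.$$

*(b) If $C$ is $\kappa$-generic, then with probability at least $1-\delta$ there is a $(1,L)$-annihilator with*
$$1+\|\phi\|_{\mathrm{bop}}\le\|\chi\|_\infty^{1/m}\exp\big(c(\kappa m/\delta^2)^{1/4}n^{7/8}\big).$$

Thus two Gaussian sensors take the square root of the Cayley–Hamilton cost, up to $e^{o(n)}$. At this filter length, no observable choice of sensors does better, including one designed to disentangle the modes. Applying the theorem to the $T$-th power of $A$ gives the corresponding statement for the subsampled filters of [SBR19].

## 4 Bounding $\mathsf{Opt}$ from an Annihilator

We now prove Proposition 2.1. Let $\mathbf K$ and $\boldsymbol\Delta$ have rows $k_t^\top$ and $(y_t-G_\star\bar u_t)^\top$, and define
$$\mathsf{Opt}=\min_\phi\big(\|\boldsymbol\Delta-\mathbf K\phi^\top\|+\|\phi\|\big),\qquad V=\mathsf{Opt}+\sqrt N\|G_\star\|+1 .$$
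Both $k_t$ and $y_t-G_\star\bar u_t$ are $\mathcal F_{t-T}$-measurable. Under this condition and (2.2), the oracle inequality [SBR19, Theorem 3.3, with $\mu=1$] implies that, with probability $1-\delta-\delta_N$,
$$\|\hat G-G_\star\|\le\frac{cV}N\sqrt{T\Big(Tp+m+\log\tfrac1\delta+Lm\log\big(e+V+\sqrt N\|\mathbf K\|\big)\Big)} . \tag{4.1}$$

**Bounding $V$.** Let $\phi$ be the annihilator and put $h=T+L-1$. Set $F_0=I$, $F_{T+\ell-1}=-\Psi_\ell$, and $F_j=0$ otherwise. Expand each output in terms of $x_{t-h}$. By (2.1), this state cancels, leaving
$$y_t-\phi k_t=\sum_{j=0}^hF_j(Du_{t-j}+D_zz_{t-j})+\sum_{i=1}^h\sum_{j<i}F_jCA^{i-j-1}(Bu_{t-i}+B_ww_{t-i}).$$
Since $\|F_j\|\le\Lambda(4R)^j$, this has root mean square at most $2M\Lambda(4R)^h$. Also,
$$\|G_\star\|_F\le M(4R)^T,\qquad\|\phi\|\le2\Lambda(4R)^h.$$
Markov's inequality gives $V\le c\sqrt N\,\Upsilon$ with probability $1-\delta$.

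**Bounding $\mathbf K$.** A Schur form of $A$ is a diagonal contraction plus a strictly triangular matrix of norm at most $2R$. Any product containing $n$ strictly triangular factors vanishes. Hence, for $t\le N$,
$$\|A^t\|\le\sum_{i<n}\binom ti(2R)^i\le(2RN)^n .$$
With probability $1-\delta$, it follows that $\|\mathbf K\|\le MN(2RN)^n\sqrt{NL/\delta}$. The last logarithm in (4.1) is then at most $cn\log(N\Upsilon)$, which proves the proposition. ∎

## 5 Related Work

The estimator, its oracle inequality, and the use of state-cancelling filters to bound $\mathsf{Opt}$ are due to [SBR19]. Their phase rank builds on Hazan et al. [HLS+18]. Marsden and Hazan [MH26] obtain dimension-free prediction bounds from scalar polynomials, under an angular restriction on the spectrum.

Bakshi, Liu, Moitra and Yau [BLMY23] learn marginally stable systems in polynomial time, given bounded condition numbers for observability and controllability. They show that such conditions are necessary for recovering the system matrices. We estimate only Markov parameters and need no such conditions. Tsiamis and Pappas [TP21] prove exponential lower bounds for underactuated chains with full state observation. Our shift example is in the same spirit.

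Matrix annihilators are classical [Kai80], as is their generic degree $\lceil n/m\rceil$, which underlies block Wiedemann algorithms [Kal95]. The closest quantitative work concerns random block Krylov matrices. Peng and Vempala [PV21], Nie [Nie22], and Chen et al. [CEM+25] bound their least singular values. Isolating one starting vector by conditioning on the rest goes back to [PV21]. Shao [Sha25] studies cluster robustness through matrix polynomials, and [SB26] does so through moments of the Krylov determinant. These works treat symmetric matrices and quantities that depend on eigenvalue gaps. Theorem 2.2 allows nonnormal, defective and unobservable systems.

Lemma 3.1 is a finite-dimensional relative of the formulas expressing Baker functions as ratios of tau functions [SW85], and we do not claim the algebra as new. Lemma 3.2 uses standard properties of subharmonic functions and Mahler measure.

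---

# Appendix

## Preface

Part I proves the corollary and the lower bound. Part II constructs the annihilators.

We repeatedly use the following elementary fact. If $\xi$ is standard Gaussian on the line or the plane and $f$ is decreasing, then $\mathbb Ef(|\xi-\zeta|)$ is largest at $\zeta=0$. Thus, for every $\zeta\in\mathbb C$,
$$\begin{aligned}&\mathbb E|\xi-\zeta|^{-1/2}\le2,\qquad \mathbb E\log|\xi-\zeta|\ge-1&&\text{on the line},\\ &\mathbb E|\xi-\zeta|^{-1}\le3/2&&\text{on the plane}.\end{aligned} \tag{$*$}$$

# Part I. Secondary Results

## A Proof of Corollary 2.3

With probability $1-\delta$, we have $\|C\|\le n/\sqrt\delta$, so $M$ is polynomially bounded.

For (a), use Theorem 2.2(b) if $m\le n^{1/10}$, in which case $m^4\sqrt n\le n/m$. Otherwise, use Theorem 2.2(a) with $k=1$. Either way,
$$L\le(1+o(1))n/m+1,\qquad \Lambda\le\mathrm{poly}(n)\,c_\delta^L.$$

For (b), use Theorem 2.2(a) with $k=\lfloor m/4\rfloor$. Then $L\le\lceil2n/m\rceil=O(\log n)$, and $L\le k$ for large $n$. Hence $\Lambda(4R)^{T+L-1}\le\mathrm{poly}(n,1/\delta)$.

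In both cases, apply Proposition 2.1 conditionally on $C$ and rescale $\delta$ by a constant. ∎

## B Proof of Theorem 2.4

**Step 1: A hidden state gives hardness.** Let $b\ge\|C\|$. Suppose that a unit vector $v$ and an index $j<n$ satisfy
$$CS^iv=0\quad(i<j),\qquad\|CS^jv\|\ge d.$$
Put $\alpha=1/(4\sqrt n(b+R))$ and $\xi=\alpha S^jv$. We compare $(B,D)=(0,0)$ with $(B,D)=(A\xi,C\xi)$.

In the second system, $u_t$ contributes $CA^i\xi u_t$ to $y_{t+i}$ for every $i\ge0$. Shifting the noise produces the same contribution in the first system:

- If $t\ge j+2$, add $\alpha R^{-j}vu_t$ to $w_{t-j-1}$. This is invisible before time $t$.
- If $t\le j+1$, add $C\xi u_t$ to $z_t$ and $A\xi u_t$ to $w_t$.

Given the inputs, the Kullback–Leibler divergence between the output laws is at most half the squared norm of the total shift. The inputs are independent and centered. Therefore, for $N\le R^{2j}$, the joint laws satisfy
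$$\mathrm{KL}\le\tfrac12\alpha^2\big(NR^{-2j}+n(b^2+R^2)\big)\le\tfrac1{16}.$$
By Pinsker's inequality, their total variation distance is below $1/5$. Both systems have $\|B\|,\|D\|\le1$, and their values of $D$ are at least $\alpha d$ apart. Thus $C$ is $(N,\alpha d/2)$-hard.

Part (b) follows with $v=e_1$, $j=n-m$ and $b=d=1$.

**Step 2: Gaussian sensors leave a hidden state.** Let $h=\lfloor n/m\rfloor$, $r=mh$ and $b=\|C\|_F$. Let $H$ be the $r\times r$ matrix whose rows are the first $r$ coordinates of $C_aS^j$, for $a\le m$ and $0\le j<h$, ordered by increasing $j$.

The determinant of $H$ is a homogeneous integer polynomial of degree $r$ in the entries of $C$. It is nonzero, because $C_a=e_{ah}^\top$ makes $H$ a permutation matrix.

By $(*)$, a univariate polynomial with leading coefficient $a$ and degree $l$ has expected log-modulus at least $\log|a|-l$. Applying this one variable at a time gives $\mathbb E\log|\det H|\ge-r$. Also, $\mathbb E\log b\le\log n$.

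Let $d_{a,j}\le b$ be the distance from row $(a,j)$ to the span of its predecessors. Then
$$\sum_{a,j}\log\frac b{d_{a,j}}=\log\frac{b^r}{|\det H|}$$
has nonnegative terms and mean at most $r\log(en)$. With probability at least $1-2\theta$, this sum is at most $r\log(en)/\theta$ and $b\ge\theta$.

At least $\theta r$ rows have $j\ge j_0$. One of them therefore satisfies
$$d_{a,j}\ge b\,(en)^{-1/\theta^2}.$$
Its normalized Gram–Schmidt residual, padded with zeros, is a vector $v$ as in Step 1. Since $b/(b+R)\ge\theta/(2R)$, part (a) follows. ∎

# Part II. Construction of the Annihilators

## C Algebraic Preliminaries

### C.1 Reductions

Replacing $A$ by $A/R$ rescales $\Psi_\ell$ by $R^{-(T+\ell-1)}$. Rescaling $C$ does not affect (2.1). We may therefore take $R=\sigma=1$.

Let $q=m-2k+1$ for Theorem 2.2(a), and $q=m$ otherwise. Pad $A$ with a zero block and $C$ with independent Gaussian columns, so that the dimension becomes $qL\le2n$. An annihilator of the padded pair annihilates the original pair. We may therefore assume $n=qL$.

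We may also assume that $A$ has distinct complex eigenvalues. Indeed, take real contractions $A_i\to A$ with this property. If each admits the required annihilator with probability $1-\delta$, then with probability at least $1-\delta$ infinitely many do. A convergent subsequence of these filters gives the required filter for $A$.

Such an $A$ has a cyclic row vector $v$. The choice $X_a=vA^{(a-1)L}$ shows that $\mathcal D\not\equiv0$. Consequently, $\mathcal D$ is almost surely nonzero at each Gaussian argument used below.

### C.2 Proof of Lemma 3.1

Replacing $X$ by $G^{-1}X$ replaces $\Theta$ by $G^{-1}\Theta G$. Every rank-one matrix of trace one is similar to $e_1e_1^\top$, so it suffices to treat $E=e_1e_1^\top$.

Fix $t$, and put
$$f_a(s)=\Theta_{1a}(s,t),\qquad f_a^*(\lambda)=\lambda^Lf_a(1/\lambda).$$
The definition of $\Phi$ gives $\sum_aX_af_a^*(A)=0$. Moreover, $f_1(t)=1$ and $f_a(t)=0$ for $a\ge2$. Hence, for $a\ge2$, the polynomial $f_a^*$ is $1-t\lambda$ times a polynomial of degree less than $L$. With $\tilde X=X_1(I-tA)^{-1}$, it follows that
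$$\tilde Xf_1^*(A)\in\operatorname{span}\{X_aA^j:a\ge2,\ j<L\}. \tag{C.1}$$

For polynomials $p_1,\dots,p_L$ of degree at most $L$, replace each row $X_1A^{i-1}$ in the determinant $\mathcal D(X)$ by $\tilde Xp_i(A)$. This defines an alternating $L$-linear form on a space of dimension $L+1$. By (C.1), it vanishes whenever an argument equals the nonzero polynomial $f_1^*$. It therefore equals
$$\gamma\det(p_1,\dots,p_L,f_1^*)$$
for some constant $\gamma$, where the determinant is taken in the monomial basis.

Take $p_i=(1-s\lambda)\lambda^{i-1}$. The functional $g\mapsto\det(p_1,\dots,p_L,g)$ kills each $p_i$ and sends $\lambda^L$ to $1$. Thus it sends $\lambda^{L-j}$ to $s^j$, and $f_1^*$ to $f_1(s)$. We obtain
$$\mathcal D(X_1W_{s,t},X_2,\dots,X_q)=\gamma f_1(s).$$
Setting $s=t$ gives $\gamma=\mathcal D(X)$. ∎

### C.3 From $\Theta$ to a filter

**Lemma C.1.** *If $\mathcal D(X)\ne0$, there are matrices $\Psi_\ell$, real when $X$ is real, such that $XA^{T+L-1}=\sum_{\ell=1}^L\Psi_\ell XA^{L-\ell}$ and, for every row vector $v$,*
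$$\|v\Psi_\ell\|\le T\,4^{T+\ell-1}\max_{|s|,|t|\le1/4}\|v\Theta(s,t)\| .$$

*Proof.* Write $\Phi(t)^{-1}=\sum_iQ_it^i$ and let $F(s)=\sum_{i<T}s^iQ_i\Phi(s)$. Then $F(s)=I+O(s^T)$, its degree is at most $T+L-1$, and
$$\sum_jF_jXA^{T+L-1-j}=\sum_{i<T}Q_i\Big(\sum_l\Phi_lXA^{L-l}\Big)A^{T-1-i}=0 .$$
Take $\Psi_\ell=-F_{T+\ell-1}$. Each $F_j$ is a sum of at most $T$ terms $Q_i\Phi_l$ with $i+l=j$. Such a term is the coefficient of $t^is^l$ in $\Theta$, so Cauchy's estimate gives the bound. ∎

## D Gaussian Estimates

### D.1 Proof of Lemma 3.2

Let $h(v)=\mathbb E\log|P(v+g)|$, which is finite. Fix a complex line through the origin and condition on the component of $g$ orthogonal to it. In the remaining coordinate, $P$ is a constant times at most $L$ linear factors. The planar bound in $(*)$ therefore shows that $h$ is $\tfrac32L$-Lipschitz.

Let $Z$ be any matrix and put $b=1+\|Z\|$. Since $\|I+Z\|\le b$, the vector $bg$ has the law of $g(I+Z)+g'$, where $g'$ is an independent circularly symmetric Gaussian.

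For every $y$, the function $\omega\mapsto\log|P(y+\omega g')|$ is subharmonic. Circular symmetry thus gives $\log|P(y)|\le\mathbb E\log|P(y+g')|$. Using homogeneity and the bound $\|x_0(I+Z)/b-x_0\|\le2\|Z\|\|x_0\|$, we obtain
$$\begin{aligned}\mathbb E\log|P(x+xZ)|&\le\mathbb E\log|P(x_0(I+Z)+bg)|\\&=L\log b+h\big(x_0(I+Z)/b\big)\\&\le h(x_0)+L\|Z\|(1+3\|x_0\|).\end{aligned} \tag{D.1}$$

The polynomial $\omega\mapsto P(x+\omega xW/\tau)$ has degree at most $L$. Its constant coefficient is $P(x)$, and its $\omega^L$ coefficient is $P(xW)/\tau^L$. By Jensen's formula,
$$\log\max\Big\{|P(x)|,\frac{|P(xW)|}{\tau^L}\Big\}\le\frac1{2\pi}\int_0^{2\pi}\log|P(x+e^{\mathrm i\vartheta}xW/\tau)|\,d\vartheta .$$
Take expectations, apply (D.1) with $Z=e^{\mathrm i\vartheta}W/\tau$, and subtract $h(x_0)$. ∎

### D.2 Logarithmic derivatives

**Lemma D.1.** *Let $Q\not\equiv0$ be a polynomial on $\mathbb R^n$ with complex coefficients. Suppose that it has degree at most $d$ on every line parallel to $v\in\mathbb R^n$. If $x\sim\mathcal N(\mu,I_n)$, then*
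$$\mathbb E\,|\partial_vQ(x)/Q(x)|^{1/2}\le2d\,\|v\|^{1/2}.$$

*Proof.* Condition on the component of $x$ orthogonal to $v$. The ratio becomes $\|v\|\sum_i(\xi-\zeta_i)^{-1}$, with at most $d$ terms and $\xi\sim\mathcal N(0,1)$. Apply subadditivity of the square root and $(*)$. ∎

## E Proof of Theorem 2.2(a)

Put $\eta=\delta/4$. For each $i\le k$, form the $q\times n$ matrix $X^{(i)}$ with first row $C_{2i-1}+\mathrm iC_{2i}$ and remaining rows $C_{2k+1},\dots,C_m$. Let $\Theta^{(i)}$ be the associated function.

Write $\langle\cdot\rangle$ for the average over the torus $|s|=|t|=1/2$. On this torus, $W_{s,t}$ is invertible and has norm at most $3$.

**Step 1: The diagonal entry.** Set $\tau=15\kappa\eta^{-1/k}$ and
$$Y_i=\big\langle\log^+(|\Theta^{(i)}_{11}|/\tau^L)\big\rangle .$$
Condition on $C_{2k+1},\dots,C_m$. The $Y_i$ are then independent. The mean $x_0$ of the first row of $X^{(i)}$ satisfies $1+3\|x_0\|\le5\kappa$. Lemmas 3.1 and 3.2 therefore bound the conditional mean of $Y_i$ by $L\eta^{1/k}$. Hence
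$$\mathbb P\big[\min_iY_i>L\big]\le\eta .$$

**Step 2: The rest of the row.** Fix $i$ and suppress it from the notation. For $a\ge2$, apply Lemma 3.1 with $E=(e_1+\varepsilon e_a)e_1^\top$. After subtracting $\varepsilon$ times the first row from row $a$, we get
$$\Theta_{11}+\varepsilon\Theta_{1a}=\frac{\mathcal D(X_1W_{s,t},\dots,X_a-\varepsilon X_1,\dots)}{\mathcal D(X)} .$$
Thus $\Theta_{1a}/\Theta_{11}$ is the logarithmic derivative, in direction $-X_1$, of the degree-$L$ polynomial $X_a\mapsto\mathcal D(X_1W_{s,t},X_2,\dots,X_q)$.

Condition on all rows but $X_a$, and apply Lemma D.1 to the real and imaginary parts of this direction. Since $\mathbb E\|X_1\|^2\le2n\kappa^2$, the function
$$\beta_i=\sum_{a\ge2}\big|\Theta^{(i)}_{1a}/\Theta^{(i)}_{11}\big|^{1/2}$$
satisfies
$$\mathbb E\langle\beta_i\rangle\le4Lq\,(2n\kappa^2)^{1/4}\le5n^{5/4}\kappa^{1/2}.$$
Put $K=3n^{9/4}\kappa^{1/2}/\eta$. Since $k\le n/2$, with probability $1-\eta$ we have $\langle\beta_i\rangle\le K$ for every $i$.

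**Step 3: One row of the filter.** With probability $1-2\eta$, some $i$ has both $Y_i\le L$ and $\langle\beta_i\rangle\le K$. For this $i$, define
$$U(s,t)=\log^+\frac{\|e_1^\top\Theta^{(i)}(s,t)\|}{\tau^L(1+K)^2}.$$
Because $\|e_1^\top\Theta^{(i)}\|\le|\Theta_{11}^{(i)}|(1+\beta_i)^2$ almost everywhere on the torus,
$$\langle U\rangle\le Y_i+2\langle\beta_i\rangle/K\le L+2 .$$
The function $U$ is nonnegative and subharmonic in each variable. The Poisson kernel at half the radius is at most $3$. Consequently,
$$\max_{|s|,|t|\le1/4}\|e_1^\top\Theta^{(i)}(s,t)\|\le\Lambda_0:=\tau^L(1+K)^2e^{9(L+2)} .$$
Apply Lemma C.1 and take the real part of the first row of its identity. This gives real row vectors $\psi_\ell\in\mathbb R^m$ with
$$C_{2i-1}A^{T+L-1}=\sum_\ell\psi_\ell CA^{L-\ell},\qquad\|\psi_\ell\|\le T4^{T+\ell-1}\Lambda_0 . \tag{E.1}$$

**Step 4: All rows.** For $v\in\mathbb R^m$, define
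$$\nu(v)^2=\min\Big\{\sum_\ell16^{-(T+\ell-1)}\|\psi_\ell\|^2\ :\ v^\top CA^{T+L-1}=\sum_\ell\psi_\ell CA^{L-\ell}\Big\}.$$
Almost surely, the rows of $C,CA,\dots,CA^{L-1}$ span $\mathbb R^n$. The minimizer then exists and is linear in $v$. It has the form $\psi_\ell=v^\top\Psi_\ell$ for an annihilator $[\Psi_1\mid\cdots\mid\Psi_L]$. Thus $\nu(v)=\|v^\top\Omega\|$, where $\Omega$ has blocks $4^{-(T+\ell-1)}\Psi_\ell$.

For every orthogonal $O$, the matrix $OC$ is again $\kappa$-generic. Applying (E.1) to $OC$ gives
$$\mathbb P\Big[\min_{i\le k}\nu(O^\top e_{2i-1})>T\sqrt L\,\Lambda_0\Big]\le2\eta .$$
The same holds when $O$ is Haar distributed and independent of $C$.

A coordinate of a uniform unit vector in $\mathbb R^m$ has modulus at most $\varepsilon$ with probability at most $\varepsilon\sqrt m$. Apply this along a top left singular vector of $\Omega$. Given $C$, the minimum above is at least $\|\Omega\|/(2k\sqrt m)$ with probability at least $1/2$. Therefore
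$$\mathbb P\big[\|\Omega\|>2k\sqrt{mL}\,T\Lambda_0\big]\le4\eta=\delta .$$
Finally, $2k\sqrt{mL}\le n^2$ and $\Lambda_0\le n^{9/2}\kappa\delta^{-2}(c\kappa\delta^{-1/k})^L$. ∎

## F Proofs of Theorem 2.2(b) and Theorem 3.3

Here $q=m$ and $X=C$. The polynomial $\chi$ has no zeros in the open unit disk. We may therefore define $Y(s)=\chi(s)^{-1/m}\Phi(s)$, with $Y(0)=I$.

**Lemma F.1.** *For each $\varepsilon>0$, with probability at least $1-\delta$,*
$$\max_{|s|\le e^{-\varepsilon}}\|Y(s)^{\pm1}\|\le\exp\Big(\frac{c\kappa m^4\sqrt n}{\delta^2\varepsilon^3}\Big).$$

*Proof.* Write $\Phi(t)^{-1}\Phi'(t)=\sum_{j\ge1}\Xi_jt^{j-1}$. Differentiate Lemma 3.1 in $s$ at $s=t$, and compare coefficients of $t$. This gives
$$\operatorname{tr}(E\,\Xi_j)=-\frac{\partial_\omega\mathcal D(C+\omega ECA^j)|_{\omega=0}}{\mathcal D(C)} . \tag{F.1}$$
Both sides are linear in $E$, and rank-one matrices of trace one span all matrices. Hence (F.1) holds for every $E$.

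Take $E=e_1e_2^\top$. The perturbed rows of the determinant are $C_1A^i+\omega C_2A^{i+j}$. When $i+j<L$, the second summand is a multiple of another row and can be removed. So, as a function of $C_1$, the determinant has degree at most $j$ on every line parallel to $C_2A^j$. Lemma D.1 gives
$$\mathbb E|e_2^\top\Xi_je_1|^{1/2}\le2j(\kappa\sqrt n)^{1/2}.$$
By rotating the outputs, the same bound holds for $v^\top\Xi_ju$ whenever $u,v$ are fixed real orthonormal vectors.

Let $H_j=\Xi_j-\frac1m(\operatorname{tr}\Xi_j)I$. Its off-diagonal entries have the form $v^\top\Xi_ju$. The difference of diagonal entries $a$ and $b$ is $v^\top\Xi_ju+u^\top\Xi_jv$, with $u,v=(e_a\mp e_b)/\sqrt2$. Thus $\|H_j\|$ is bounded by a sum of at most $2m^2$ terms $|v^\top\Xi_ju|$.

For $J=\sum_j\|H_j\|e^{-\varepsilon j}/j$, it follows that
$$\mathbb EJ^{1/2}\le4m^2(\kappa\sqrt n)^{1/2}\sum_{j\ge1}j^{1/2}e^{-\varepsilon j/2}\le cm^2(\kappa\sqrt n)^{1/2}\varepsilon^{-3/2}.$$
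By (3.1), $\operatorname{tr}(\Phi^{-1}\Phi')=\chi'/\chi$, so
$$Y'(s)=Y(s)\sum_jH_js^{j-1}.$$
Grönwall's inequality along radii gives $\|Y(s)^{\pm1}\|\le e^J$ for $|s|\le e^{-\varepsilon}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 2.2(b).** For $|s|,|t|\le1/4$, we have $|\chi(s)/\chi(t)|\le(5/3)^n$. Hence
$$\|\Theta(s,t)\|\le(5/3)^L\,\|Y(t)^{-1}\|\,\|Y(s)\|.$$
Apply Lemma F.1 with $\varepsilon=1$, and then Lemma C.1. ∎

**Proof of Theorem 3.3.** For (a), a $(1,L)$-annihilator makes the row space of $C,CA,\dots,CA^{L-1}$ invariant under $A$. By observability, this space is all of $\mathbb R^n$. Thus $\mathcal D(C)\ne0$, and the annihilator is $\Psi_\ell=-\Phi_\ell$. On $|s|=1$, equation (3.1) gives
$$|\chi(s)|\le\|\Phi(s)\|^m\le(1+\|\phi\|_{\mathrm{bop}})^m.$$

For (b), apply Lemma F.1 with $\varepsilon^4=\kappa m^5/(\delta^2\sqrt n)$. Its bound becomes $e^{c\varepsilon L}$. Cauchy's estimate on $|s|=e^{-\varepsilon}$ yields
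$$1+\|\phi\|_{\mathrm{bop}}=\sum_{\ell=0}^L\|\Phi_\ell\|\le(L+1)\,e^{(c+1)\varepsilon L}\|\chi\|_\infty^{1/m}.$$
Since $\varepsilon L=(\kappa m/\delta^2)^{1/4}n^{7/8}$, the factor $L+1$ can be absorbed into the exponential. ∎
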